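# RUMs with Ties Have No Short Linear Axiomatization, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Falmagne, $O(n2^n)$ linear inequalities decide whether the choice probabilities on all slates of $n$ items come from a random utility model (RUM). Chierichetti, Kumar, Re, and Tomkins recently introduced *RUMs-with-Ties*, in which a user makes no choice when the best item of the slate is not unique. They showed that such a model can be stored in about as many bits as a RUM. We ask whether the class of these models is also as easy to characterize.

It is not, even if errors are tolerated. Consider systems of linear inequalities, in the choice probabilities alone, that hold for every RUM-with-Ties and reject all data at distance more than $\epsilon$ from the class. We prove that the smallest such system has size $2^{\Theta(n^2/\epsilon^2)}$, for $\epsilon$ between any fixed inverse polynomial in $n$ and a small absolute constant. The same holds for populations of semiorders. Thus, up to a constant factor in the exponent, nothing is shorter than the list of all revealed-preference inequalities of length $O(n/\epsilon^2)$. We also show that the polytope of RUMs-with-Ties has at least $2^{2^{n-2}}$ facets.

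**Keywords:** random utility models, ties, axiomatization, lower bounds

## 1 Introduction

An analyst who has recorded how often each item wins in each slate will want to know whether a proposed model can explain the record. For RUMs there is a classical answer. Block and Marschak [1] found $n2^{n-1}$ linear inequalities that every RUM satisfies, and Falmagne [7] proved that they are sufficient. There is one inequality for each observed probability, so the characterization is no longer than the data.

Chierichetti, Kumar, Re, and Tomkins [3] extended RUMs to users who cannot always tell their top options apart. In their System 1 model, a user follows one of Luce's semiorders [14]. In a RUM-with-Ties, a user follows a bucket order. In both, the user reports $\perp$ unless one item beats the rest of the slate. They fit RUMs-with-Ties by a linear program with one variable per bucket order, and they raise the problem of simplifying this program. They also show that a sample of $O(n/\epsilon^2)$ bucket orders approximates any RUM-with-Ties, just as for RUMs.

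Falmagne's theorem is the strongest simplification one could hope for, since it decides feasibility with no auxiliary variables at all. In this paper we determine the price of such a theorem in the presence of ties.

**Exact axioms.** The Block–Marschak inequalities remain valid with ties, but they are far from sufficient. A short argument in Section 4 shows that at least $2^{2^{n-2}}$ inequalities are needed. However, the data used in that argument are exponentially close to the model. This leaves open whether a short list of axioms can catch every substantial violation.

**Approximate axioms.** Our main result rules this out. To reject all data that are $\epsilon$-far from the model, $2^{\Theta(n^2/\epsilon^2)}$ linear inequalities are necessary and sufficient. This holds for large $n$ and $n^{-\kappa}\le\epsilon\le\epsilon_0$, where $\kappa$ is any fixed exponent and $\epsilon_0$ is an absolute constant. So even constant accuracy with ties takes $2^{\Theta(n^2)}$ inequalities, while perfect accuracy without ties takes $O(n2^n)$.

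The upper bound (Section 5) is dual to the sampling result of [3]: it samples slates instead of users. The lower bound (Sections 6 and 7) shows that this argument cannot be improved. It applies even if the axioms need only be valid for users with at most four buckets, and need only reject data that are $\epsilon$-far in $\ell_\infty$ from every System 1 model.

**Scope.** We count linear inequalities in the observable probabilities. The bounds do not concern running time or linear programs with auxiliary variables. Indeed, the flow formulation of [5] gives such a program of size $2^{O(n)}$ for bucket orders. Our constants are not optimized, and the main theorem is asymptotic.

## 2 Related work

**Characterizing random choice.** Fiorini [8] reproved Falmagne's theorem using network flows. McFadden and Richter [15] characterized random choice by an infinite family of revealed-preference inequalities, and Stoye [19] extended this to set-valued and empty choices. Our upper bound truncates that family. Facets of the polytopes of pairwise comparison probabilities, for bucket orders and semiorders, are studied in [6, 9].

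The closest work is by Kono, Saito, and Sandroni [11]. They characterize RUMs when the choice frequencies of some items are missing. Their irredundant system is indexed by upward-closed families of sets of unobserved items, so it can be doubly exponential in size. It concerns exact rationalizability of incomplete data, while our data are complete and our main bound allows error. We know of no earlier lower bound on the size of approximate axiomatizations for the models of [3].

**Sketching choice models.** The sampling bound of [3] extends one for RUMs [4]. Lower bounds of $\Omega(n^2/\epsilon^2)$ bits for sketching a RUM, for $\epsilon>n^{-1/2}$, follow from work on itemset frequencies [2, 13]. These bounds count well-separated models, which says nothing about the number of axioms: they already hold for RUMs, where $O(n2^n)$ axioms suffice. From this work we borrow the use of dedicated items to label parts of the population.

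**Tools.** Section 4 uses a hiding-set argument in the sense of Kaibel and Weltge [10]. The feasibility problem behind Section 6 is a finite instance of the convex order [20]. Section 7 uses standard unique-neighbor expansion, as in expander codes [18], and Montgomery-Smith's splitting of a Rademacher sum into large and small coefficients [16].

## 3 Preliminaries

**Order relations.** A *semiorder* on $[n]$ is given by utilities $U_1,\dots,U_n$ and a threshold $\delta\ge0$. Item $i$ *beats* $j$, written $i\succ j$, if $U_i>U_j+\delta$. A *bucket order* is a semiorder with $\delta=0$. Let $L(i)$ be the set of items that $i$ beats. In a semiorder, any two of these sets are nested.

**Discrete choice.** A *choice table* is a vector $x$ with an entry $x(S,i)\ge0$ for each $i\in S\subseteq[n]$, such that $x(S,\perp):=1-\sum_{i\in S}x(S,i)\ge0$. The table of a semiorder is
$$x^{\succ}(S,i)=\mathbf 1[S\setminus\{i\}\subseteq L(i)].$$
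A *RUM-with-Ties* is a distribution over bucket orders, and a *System 1 model* is a distribution over semiorders. The table of a distribution $D$ is $x^D=\mathbb E_{\succ\sim D}\,x^\succ$. The tables of these two classes form polytopes $P_n^{\rm B}\subseteq P_n^{\rm S}$, respectively.

A *test* is a pair $\tau=(S,O)$ of a slate $S$ and a set of outcomes $O\subseteq S\cup\{\perp\}$. Its value is $x(\tau)=\sum_{o\in O}x(S,o)$. There are at most $2\cdot3^n$ tests. As in [3], the distance between two choice tables is the largest total variation distance on a slate:
$$\operatorname{dist}(x,y)=\max_\tau\,\bigl(x(\tau)-y(\tau)\bigr)\ \ge\ \|x-y\|_\infty .$$

For $i\notin A$, the *Block–Marschak form* is
$$\hat x(i,A)=\sum_{S\supseteq A\cup\{i\}}(-1)^{|S|-|A|-1}x(S,i).$$
By Möbius inversion, $\hat x^D(i,A)=\Pr_D[L(i)=A]$. So the Block–Marschak inequalities $\hat x\ge0$ hold on both polytopes.

### 3.1 Approximate axiomatizations

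**Definition 1.** An *$\epsilon$-axiomatization* of $P$ is a set of linear inequalities, valid on $P$, such that every choice table satisfying them is within distance $\epsilon$ of $P$. Let $N(P,\epsilon)$ be the smallest size of such a set.

The inequalities may have arbitrary real coefficients and constant terms. We can now state the main result.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\kappa>0$. For all large enough $n$, all $n^{-\kappa}\le\epsilon\le\epsilon_0$, and $P\in\{P_n^{\rm B},P_n^{\rm S}\}$,*
$$\log N(P,\epsilon)=\Theta(n^2/\epsilon^2),$$
*where the constant in the lower bound depends on $\kappa$.*

## 4 Exact axioms

We start with the exact problem, which shows the basic effect of ties. Users with different preferences can trade a tie between them without changing the table.

**Theorem 2.** *For $n\ge2$, the polytope $P_n^{\rm B}$ has at least $2^{2^{n-2}}$ facets.*

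*Proof.* Let $Y=[n]\setminus\{1,2\}$. For $A\subseteq Y$ and $T\subseteq\{1,2\}$, let $x^{A,T}$ be the table of the order whose buckets, from worst to best, are
$$A,\qquad (Y\setminus A)\cup T,\qquad \{1,2\}\setminus T,$$
with empty buckets dropped. For $i\in Y$, the set $L(i)$ depends only on $A$. For $i\in\{1,2\}$, it is $A$ if $i\in T$ and $Y\cup T$ otherwise. Hence
$$\Delta=x^{A,\{1,2\}}+x^{A,\varnothing}-x^{A,\{1\}}-x^{A,\{2\}}$$
does not depend on $A$. For each $s:2^Y\to\{\pm1\}$, define a point in the affine hull of $P_n^{\rm B}$ by
$$x_s=2^{-|Y|}\Bigl(\sum_{s(A)=1}x^{A,\{1\}}+\sum_{s(A)=-1}x^{A,\{2\}}+\frac\Delta2\Bigr).$$

Every bucket order satisfies
$$x(\{1,2\},1)+x(\{1,2\},2)-\sum_{A\subseteq Y}s(A)\bigl(\hat x(1,A)-\hat x(2,A)\bigr)\ge0 .$$
Indeed, if $1$ and $2$ are tied, the left side is zero. Otherwise, only the worse of them has $L(i)\subseteq Y$, and the left side is $0$ or $2$. The left side vanishes on each table in the two sums defining $x_s$, and it equals $-2$ on $\Delta$. Thus $x_s\notin P_n^{\rm B}$.

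Now suppose $s(A)\ne s'(A)$. The midpoint of $x_s$ and $x_{s'}$ contains the terms
$$\tfrac12\bigl(x^{A,\{1\}}+x^{A,\{2\}}+\Delta\bigr)=\tfrac12\bigl(x^{A,\{1,2\}}+x^{A,\varnothing}\bigr),$$
so it lies in $P_n^{\rm B}$. Therefore each $x_s$ violates some facet inequality, and no two violate the same one. ∎

## 5 Axioms from sampling

Each sequence of tests $\tau_1,\dots,\tau_M$ gives a McFadden–Richter inequality
$$\sum_{j=1}^M x(\tau_j)\le\max_{y\in P}\sum_{j=1}^M y(\tau_j). \tag{1}$$
A union bound over all orders shows that $M=O(n\log n/\epsilon^2)$ suffices. The next lemma removes the logarithm.

**Lemma 1.** *The functions $\tau\mapsto x^\succ(\tau)$, where $\succ$ ranges over semiorders, have VC dimension less than $9(n+1)$.*

*Proof.* Fix a semiorder. By increasing $\delta$ slightly, we may assume that $\delta>0$ and that no difference of utilities equals $\delta$. For $\tau=(S,O)$ with $\varnothing\ne O\subseteq S$, consider the cubic polynomial
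$$\Phi_\tau(w,\theta)=\sum_{i\in O}w_i^2-\theta\sum_{\{i,j\}\in\binom S2}w_iw_j .$$
Substitute $w_i=T^{U_i}$ and $\theta=T^\delta$ for large $T$. If $|S|=1$, the value is positive. Otherwise, let $u_1\ge u_2$ be the two largest utilities in $S$. The value then has the sign of $2\max_{i\in O}U_i-u_1-u_2-\delta$. This number is nonzero, and it is positive exactly when $S$ has a winner that lies in $O$. So the sign of $\Phi_\tau$ determines $x^\succ(\tau)$. Every other test is constant or is the complement of such a test.

By Warren's theorem [22], $M\ge\nu$ polynomials of degree at most $3$ in $\nu$ variables have at most $(12eM/\nu)^\nu$ patterns of nonzero signs. For $\nu=n+1$ and $M=9\nu$, this is $(108e)^\nu<2^M$. ∎

**Theorem 3.** *For $0<\epsilon<1$ and $P\in\{P_n^{\rm B},P_n^{\rm S}\}$, there is $M=O(n/\epsilon^2)$ such that the inequalities (1) of length $M$ form an $\epsilon$-axiomatization. Hence $N(P,\epsilon)\le2^{O(n^2/\epsilon^2)}$.*

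*Proof.* Let $x$ be a choice table at distance more than $\epsilon$ from $P$. By the minimax theorem, some distribution over tests satisfies $\mathbb E\,x(\tau)>\mathbb E\,y(\tau)+\epsilon$ for all $y\in P$. Draw $M$ independent tests from it.

For a class of VC dimension $\nu\geq 1$, a sample of size $O(\nu/\epsilon^2)$ estimates all means within $\epsilon/3$ with probability at least $3/4$ [12, 21]. By Lemma 1, this applies to the vertices of $P$ with $M=O(n/\epsilon^2)$. By Hoeffding's inequality, the sample also estimates $\mathbb E\,x(\tau)$ within $\epsilon/3$ with probability at least $3/4$. When both events occur, $x$ violates (1). Finally, there are at most $(2\cdot3^n)^M$ sequences. ∎

## 6 What a table reveals

The lower bound uses bucket orders that encode two pieces of information, a *source* and a *sink*. Section 6.1 shows that the table sees little of their joint distribution. Section 6.2 shows that certain statistics can nevertheless be recovered from any approximating model.

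Partition the items into nonempty *blocks* $A_1,A_2,\dots$ with union $A$, a set $V$, and three markers $p,g,h$. A source $a=(a_1,a_2,\dots)$ selects one item $a_j$ from each block $A_j$. A sink is a vector $z\in\{\pm1\}^V$. The *canonical order* $B(a,z)$ has the following buckets, from worst to best:
$$A\setminus\{a_1,a_2,\dots\},\qquad \{p,a_1,a_2,\dots\}\cup\{v:z_v=1\},\qquad\{g\},\qquad\{h\}\cup\{v:z_v=-1\}.$$

For a signed measure $\pi$ on pairs $(a,z)$, write
$$\pi(\varphi)=\sum_{a,z}\pi(a,z)\varphi(a,z),\qquad x^\pi=\sum_{a,z}\pi(a,z)\,x^{B(a,z)}.$$

### 6.1 Equivalent measures

Write $\pi\equiv\pi'$ if the two measures have the same source marginal, the same sink marginal, and the same first moments $\sum_z\pi(a,z)z_v$ for all $a$ and $v$.

**Lemma 2.** *If $\pi\equiv\pi'$, then $x^\pi=x^{\pi'}$.*

*Proof.* For $i\in A\cup\{p\}$, the set $L(i)$ depends only on $a$. For $i\in\{g,h\}$, it depends only on $z$. For $v\in V$, the entry $(S,v)$ equals
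$$\mathbf 1[z_v=1]\,\mathbf 1[S\setminus\{v\}\subseteq L(p)]+\mathbf 1[z_v=-1]\,\mathbf 1[S\setminus\{v\}\subseteq L(h)].$$
The first term is $(1+z_v)/2$ times a function of $a$. The second is a function of $z$. ∎

### 6.2 Decoding an approximating model

A *$b$-box* is a set of sources of the form $\{a:a_j\in Q_j\text{ for all }j\in J\}$, where $Q_j\subseteq A_j$ and $|J|\le b$.

**Lemma 3.** *Let $\pi$ be a signed measure of total mass $1$, and let $D$ be a System 1 model with $\|x^D-x^\pi\|_\infty\le\epsilon$. There is a probability distribution $\rho$ on pairs $(a,z)$ such that, for every $b\ge1$,*
$$|\rho(\varphi)-\pi(\varphi)|\le152\,b\,\epsilon$$
*whenever $\varphi$ is one of*
$$\mathbf 1[a\in Q],\qquad \mathbf 1[a\in Q]\,\mathbf 1[z_v=1],\qquad \mathbf 1[z_v=1\text{ for all }v\in T],$$
*where $Q$ is a $b$-box, $v\in V$, and $T\subseteq V$.*

*Proof.* Draw a semiorder from $D$. If $p$ fails to beat exactly one item of $A_j$, let $a_j$ be that item. Otherwise give $a_j$ a default value. Set $z_v=1$ if and only if $h\succ v$. Let $\rho$ be the law of $(a,z)$.

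A function of the third kind is the entry $(T\cup\{h\},h)$, so its error is at most $\epsilon$. For the other two kinds, we first bound the probabilities of some bad events.

*Markers.* In every canonical order, $h\succ g\succ p$, and exactly one of $h\succ v$ and $v\succ p$ holds. So under $D$, we have $h\succ g\succ p$ with probability at least $1-2\epsilon$. In that case $U_h>U_p+2\delta$, and at least one of $h\succ v$ and $v\succ p$ holds. The probabilities of these two events sum to at most $1+2\epsilon$, so both hold with probability at most $4\epsilon$. Thus, for each $v$, except with probability $6\epsilon$,
$$z_v=1\iff v\not\succ p. \tag{2}$$

*Blocks.* For $i\in V\cup\{p\}$ and $S\subseteq A$, let
$$Y_{i,S}=\mathbf 1[S\subseteq L(i)\text{ and }i\not\succ p].$$
For $i=p$ this is the entry $(S\cup\{p\},p)$. For $i\in V$ it is the entry $(S\cup\{i\},i)$ minus the entry $(S\cup\{i,p\},i)$. Its means under $D$ and $\pi$ therefore differ by at most $2\epsilon$.

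Fix a block $A_j$, and let $K=|A_j\setminus L(i)|$. If $S$ contains each item of $A_j$ independently with probability $1-\theta$, then $\mathbb E_SY_{i,S}=\mathbf 1[i\not\succ p]\,\theta^K$. Taking $\theta=1/4,\,1/2,\,1$, we see that the two means of
$$\mathbf 1[i\not\succ p]\,\bigl(2^{-K}-\tfrac12\bigr)^2=\mathbf 1[i\not\succ p]\,\bigl(4^{-K}-2^{-K}+\tfrac14\bigr)$$
differ by at most $9\epsilon/2$. This nonnegative function vanishes on canonical orders, and it is at least $1/16$ when $i\not\succ p$ and $K\ne1$. Hence
$$\Pr_D\bigl[i\not\succ p\text{ and }|A_j\setminus L(i)|\ne1\bigr]\le72\epsilon. \tag{3}$$

*Boxes.* Given $Q$, let $S=\bigcup_{j\in J}(A_j\setminus Q_j)$. On canonical orders,
$$Y_{p,S}=\mathbf 1[a\in Q],\qquad Y_{v,S}=\mathbf 1[a\in Q]\,\mathbf 1[z_v=1]. \tag{4}$$
Under $D$, except with probability $(6+144b)\epsilon$, the equivalence (2) holds and no event in (3) occurs for $i\in\{p,v\}$ and $j\in J$. We claim that (4) then holds too.

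The first identity is immediate. If $z_v=-1$, both sides of the second vanish. If $z_v=1$, then $L(v)$ and $L(p)$ each miss exactly one item of every block $A_j$ with $j\in J$. Since these sets are nested, they miss the same item, and $Y_{v,S}=Y_{p,S}$.

The total error is at most $(6+144b)\epsilon+2\epsilon\le152b\epsilon$. ∎

## 7 The lower bound

We prove the following statement, from which Theorem 1 follows by a choice of parameters.

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, and let $d,q\ge1$ be integers with $dq\le n/4$. Consider any set of at most $2^{cn^2q^d}$ linear inequalities that are valid for all bucket orders with at most four buckets. Some choice table satisfies these inequalities and all the Block–Marschak inequalities, yet has $\ell_\infty$-distance greater than $c\,7^{-d}q^{-d/2}$ from $P_n^{\rm S}$.*

The hard table is a mixture of $t=\Theta(nq^d)$ independent random pieces and a shared reserve. Each piece asks for a correlation between source and sink that it cannot supply alone. A fixed inequality notices this with probability only $2^{-\Omega(n)}$. The reserve can repair any half of the pieces, but not all of them. To reject the table, an inequality must therefore catch more than half of the pieces at once, which has probability $2^{-\Omega(nt)}$.

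### 7.1 The construction

We need many short parities that have no small dependencies. For large $r$, let $m=1000r$ and $k=\lfloor r/10^8\rfloor$.

**Lemma 4.** *There are functions $\chi_1,\dots,\chi_m:\{\pm1\}^r\to\{\pm1\}$, each a product of at most six coordinates, such that for every $J\subseteq[m]$ with $1\le|J|\le k+1$, the function $\chi_J=\prod_{i\in J}\chi_i$ is a product of at least two distinct coordinates.*

*Proof.* Form each $\chi_i$ by multiplying six independent uniformly drawn coordinates. Fix $J$ of size $j$. Suppose at most $2j$ of its $6j$ draws repeat an earlier one. Then at least $4j$ distinct coordinates appear, and at least $2j$ appear exactly once, as required. So the probability that some $J$ fails is at most
$$\sum_{j=1}^{k+1}\Bigl(\frac{em}j\Bigr)^j2^{6j}\Bigl(\frac{6j}r\Bigr)^{2j}=\sum_{j=1}^{k+1}\Bigl(\frac{2304000\,e\,j}r\Bigr)^j\le\sum_{j\ge1}3^{-j}<1.\qquad∎$$

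Write $\chi=(\chi_1,\dots,\chi_m)$, and let $\odot$ be the coordinatewise product. Call $\sigma\in\{\pm1\}^m$ *good* if
$$\frac1m\sum_i\sigma_i\chi_i(\omega)\le\frac1{16}\quad\text{for every }\omega\in\{\pm1\}^r .$$
By Hoeffding's inequality, a uniform $\sigma$ fails to be good with probability at most $2^re^{-m/512}\le1/2$.

Now set $r=\lfloor n/2100\rfloor$, $\Lambda=[\lfloor n/4\rfloor]\times[q]^d$, and $t=|\Lambda|$.

- A source is $a=(\lambda,\xi,\alpha)$. It has a label $\lambda=(\lambda_0,\dots,\lambda_d)\in\Lambda$, a seed $\xi\in\{\pm1\}^r$, and an activity bit $\alpha\in\{0,1\}$. Each coordinate has its own block.
- A sink is $z=(w,\zeta,f)$. It has a word $w\in\{\pm1\}^m$, a seed $\zeta\in\{\pm1\}^r$, and two flags $f=f_1f_2$. We write the flags as $0/1$ values, with $1$ standing for $z_v=1$.

With the markers, this uses at most $n/2+1003r+7\le n$ items. Any spare items form one more block, whose selected item is fixed in the measures below.

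Fix an *idle* source $a^\circ$ with $\alpha=0$. We define three kinds of probability measures. In each, $\xi$ and $\zeta$ are independent and uniform.

| Measure | Source | Sink |
|---|---|---|
| $G_\lambda$ | $(\lambda,\xi,1)$ | $(\chi(\zeta),\zeta,f)$, with $f$ independent and uniform in $\{10,01\}$ |
| $I_f$ | $a^\circ$ | $(\chi(\zeta),\zeta,f)$ |
| $I(\sigma)$ | $a^\circ$ | $(\sigma\odot\chi(\xi),\zeta,11)$ |

For $u\in\mathbb R^m$, let $G_\lambda(u)$ be the signed measure whose density with respect to $G_\lambda$ is
$$1+\sum_iu_i\chi_i(\xi)\chi_i(\zeta).$$
By Lemma 4 and the orthogonality of parities, it has the same two marginals as $G_\lambda$. Given the source $(\lambda,\xi,1)$, the mean of $w_i$ is $u_i\chi_i(\xi)$, the mean of $\zeta$ is $0$, and each flag has mean $1/2$.

The *pieces* and the *reserve* are
$$X_\lambda(\sigma)=G_\lambda(\sigma/2)+\tfrac12I(\sigma),\qquad R=\tfrac12(I_{11}+I_{00}).$$
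Draw the vectors $\sigma_\lambda$, $\lambda\in\Lambda$, independently and uniformly among the good vectors. Set
$$\pi=\frac12\Bigl(\frac1t\sum_{\lambda\in\Lambda}X_\lambda(\sigma_\lambda)+\frac12R\Bigr). \tag{5}$$
This signed measure has total mass $1$. The hard table will be $x^\pi$.

### 7.2 A fixed inequality rarely rejects

Call a signed measure *realizable* if it is equivalent to a nonnegative measure. We first show that sparse correlations are realizable, and that the reserve repairs any piece.

**Lemma 5.** *(i) If $u\in\{0,\pm1\}^m$ has at most $k$ nonzero entries, then $G_\lambda(u)$ is realizable. (ii) For all $\lambda$ and $\sigma$, the measure $X_\lambda(\sigma)+R$ is realizable.*

*Proof.* (i) Use the nonnegative density $\prod_i\bigl(1+u_i\chi_i(\xi)\chi_i(\zeta)\bigr)$ with respect to $G_\lambda$. It differs from the density of $G_\lambda(u)$ by terms $\pm\chi_J(\xi)\chi_J(\zeta)$ with $2\le|J|\le k$. By Lemma 4, $\chi_J$ is orthogonal to the constants and to every coordinate. It is also orthogonal to every $\chi_i$, because $1\le|J\triangle\{i\}|\le k+1$. So these terms change neither the marginals nor the first moments.

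(ii) Let $H$ and $H'$ both have source $(\lambda,\xi,1)$. Give $H$ the sink $(\sigma\odot\chi(\xi),\zeta,11)$, and give $H'$ the sink $(\chi(\zeta),\zeta,00)$. We claim that
$$X_\lambda(\sigma)+R\ \equiv\ \tfrac12\bigl(H+H'+I_{11}+I_{10}+I_{01}\bigr).$$
The following hold on both sides.

- The sink marginal is half the sum of the sink marginals of $I(\sigma),I_{00},I_{01},I_{10},I_{11}$.
- Each source $(\lambda,\xi,1)$ has mass $2^{-r}$. Given this source, $w$ has mean $\sigma\odot\chi(\xi)/2$, the seed $\zeta$ has mean $0$, and each flag has mean $1/2$.
- The idle source has mass $3/2$. Given this source, $w$ and $\zeta$ have mean $0$, and each flag has mean $2/3$. ∎

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, for large $n$, the following holds. If an affine function $\ell$ is nonnegative on the tables of all canonical orders, then $\Pr[\ell(x^\pi)<0]\le2^{-c_1nt}$.*

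*Proof.* For a signed measure $\mu$, put $\ell[\mu]=\sum_{a,z}\mu(a,z)\,\ell(x^{B(a,z)})$. This is linear in $\mu$, and $\ell[\pi]=\ell(x^\pi)$. Equivalent measures have the same mass and, by Lemma 2, the same table. Hence $\ell[\mu]\ge0$ whenever $\mu$ is realizable.

Fix $\lambda$, and write $\ell[G_\lambda(u)]=\beta_0+\sum_{i=1}^m\beta_iu_i$. Let $J\subseteq[m]$ index the $k$ largest values $|\beta_i|$, and let $s=\sum_{i\in J}|\beta_i|$. Apply Lemma 5(i) with $u_i=-\operatorname{sign}\beta_i$ on $J$ and $u_i=0$ elsewhere. This gives $\beta_0\ge s$. Therefore
$$\ell[X_\lambda(\sigma)]\ \ge\ \ell[G_\lambda(\sigma/2)]\ \ge\ \frac12\Bigl(s+\sum_{i\notin J}\beta_i\sigma_i\Bigr).$$
Outside $J$ we have $|\beta_i|\le s/k$. If $s=0$, the right side is zero. Otherwise, for uniform $\sigma$, Hoeffding's inequality shows that it is negative with probability at most $e^{-k^2/(2m)}$. Conditioning on $\sigma$ being good at most doubles this probability.

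Say that $\lambda$ is *caught* if $\ell[X_\lambda(\sigma_\lambda)]<0$. These events are independent. By Lemma 5(ii), we always have $\ell[X_\lambda(\sigma_\lambda)]\ge-\ell[R]$, and $\ell[R]\ge0$. So if at most $t/2$ labels are caught, then (5) gives $\ell[\pi]\ge0$. Consequently,
$$\Pr[\ell(x^\pi)<0]\le2^t\bigl(2e^{-k^2/(2m)}\bigr)^{t/2}.$$
Since $k^2/m=\Omega(n)$, the lemma follows. ∎

### 7.3 The table is far from every model

**Lemma 7.** *There is an absolute constant $c_2>0$ such that, for every choice of good vectors $\sigma_\lambda$ and every System 1 model $D$,*
$$\|x^D-x^\pi\|_\infty\ge c_2\,7^{-d}q^{-d/2}.$$

*Proof.* Let $\epsilon=\|x^D-x^\pi\|_\infty$, take $\rho$ from Lemma 3, and put $\mu=\pi-\rho$. We construct a function $F$ with $\mu(F)\ge1/16$, and then bound $\mu(F)$ in terms of $\epsilon$.

*A separating function.* Define
$$\operatorname{corr}=\frac1m\sum_i\sigma_{\lambda,i}\,\chi_i(\xi)\,w_i,\qquad \operatorname{err}=\frac1m\sum_i|w_i-\chi_i(\zeta)| .$$
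Since $\chi_i(\xi)\chi_i(\zeta)=\chi_i(\xi\odot\zeta)$ and $\sigma_\lambda$ is good, we have $\operatorname{corr}\le1/16+\operatorname{err}$. Let
$$F=\alpha\cdot\operatorname{corr}-\alpha(f_1+f_2-1)-(1-f_1f_2)\operatorname{err}-(1-f_1)(1-f_2).$$
Then $F\le1/16$ everywhere:

- If $\alpha=0$, then $F\le0$.
- If $\alpha=1$ and $f=11$, then $F=\operatorname{corr}-1\le0$.
- If $\alpha=1$ and $f\ne11$, then $F=\operatorname{corr}-\operatorname{err}\le1/16$.

As $\rho$ is a probability distribution, $\rho(F)\le1/16$.

On the support of $G_\lambda$ we have $F=\operatorname{corr}$, so $G_\lambda(\sigma_\lambda/2)$ gives $F$ the value $1/2$. Also, $F=0$ on the supports of $I(\sigma)$ and $I_{11}$, and $F=-1$ on the support of $I_{00}$. By (5), $\pi(F)=\frac12(\frac12-\frac14)=\frac18$. Thus $\mu(F)\ge1/16$.

*The last three terms of $F$.* Let $\gamma=152(d+8)\epsilon$, the bound of Lemma 3 for $b=d+8$. The term $\alpha(f_1+f_2-1)$ contributes at most $3\gamma$ to $|\mu(F)|$. The last two terms form an average of bounded functions, each depending on at most nine sink coordinates. Each such function is a combination of $O(1)$ functions of the third kind in Lemma 3, with bounded coefficients. So these terms contribute $O(\gamma)$.

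*The first term of $F$.* Fix $i\in[m]$, and for $\lambda\in\Lambda$ let
$$\Delta(\lambda)=\mu\bigl(\mathbf 1[\text{the label is }\lambda]\cdot\alpha\,\chi_i(\xi)\,w_i\bigr).$$
The $i$th summand of $\alpha\cdot\operatorname{corr}$ has $\mu$-value at most $\|\Delta\|_1/m$, so it suffices to bound $\|\Delta\|_1$.

Let $s_0,\dots,s_d$ be any $\pm1$-valued functions of the respective label coordinates. The function $\alpha\,\chi_i(\xi)\prod_js_j(\lambda_j)$ is a signed sum of at most $2^{d+7}$ indicators of $(d+8)$-boxes. Since $w_i=2\cdot\mathbf 1[w_i=1]-1$, Lemma 3 gives
$$\Bigl|\sum_\lambda\Delta(\lambda)\prod_{j=0}^ds_j(\lambda_j)\Bigr|\le3\cdot2^{d+7}\gamma. \tag{6}$$

Choose all values of $s_1,\dots,s_d$ independently and uniformly. For each $\lambda_0$, the sum
$$Z_{\lambda_0}=\sum_{\lambda_1,\dots,\lambda_d}\Delta(\lambda)\prod_{j=1}^ds_j(\lambda_j)$$
is a multilinear polynomial of degree at most $d$ in these signs. Bonami's lemma [17] states that any such polynomial satisfies $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb E|Z|\ge3^{-d}(\mathbb EZ^2)^{1/2}$. Hence
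$$\mathbb E|Z_{\lambda_0}|\ge3^{-d}\|\Delta(\lambda_0,\cdot)\|_2\ge3^{-d}q^{-d/2}\|\Delta(\lambda_0,\cdot)\|_1 .$$
In (6), let $s_0(\lambda_0)$ be the sign of $Z_{\lambda_0}$, and take expectations. We obtain $\|\Delta\|_1=O(6^dq^{d/2}\gamma)$.

Altogether, $1/16\le\mu(F)=O\bigl((d+8)6^dq^{d/2}\epsilon\bigr)=O(7^dq^{d/2}\epsilon)$. ∎

*Proof of Theorem 4.* Let $c=\min(c_1/10,\,c_2/2,\,1)$. Add to the given system the Block–Marschak inequalities and the inequalities that define a choice table. These number $O(n2^n)$, and they hold for all canonical orders.

Since $t\ge nq^d/5$, Lemma 6 shows that $x^\pi$ violates some inequality of the enlarged system with probability at most
$$\bigl(2^{cn^2q^d}+O(n2^n)\bigr)\,2^{-c_1n^2q^d/5}.$$
This is less than $1$ for large $n$. So some outcome $x^\pi$ is a choice table that satisfies every inequality, and Lemma 7 bounds its distance from $P_n^{\rm S}$. ∎

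### 7.4 Consequences

*Proof of Theorem 1.* The upper bound is Theorem 3. For the lower bound, recall that $P_n^{\rm B}\subseteq P_n^{\rm S}$ and that $\operatorname{dist}$ dominates the $\ell_\infty$-distance. So for either polytope, Theorem 4 gives
$$\log_2N(P,\epsilon)\ge cn^2q^d\quad\text{whenever } dq\le n/4\text{ and }\epsilon\le c\,7^{-d}q^{-d/2}. \tag{7}$$
Let $\epsilon_0=c/7$ and $d_\kappa=\lceil2\kappa\rceil$. If $\epsilon>c\,7^{-d_\kappa}$, apply (7) with $d=q=1$. Otherwise take $d=d_\kappa$ and
$$q=\min\bigl\{\lfloor(c\,7^{-d}/\epsilon)^{2/d}\rfloor,\ \lfloor n/(4d)\rfloor\bigr\}\ge1 .$$
Since $\epsilon^{-2}\le n^{d_\kappa}$, in both cases $q^d=\Omega_\kappa(\epsilon^{-2})$. ∎

The exponent $2$ of $1/\epsilon$ persists for much smaller errors.

**Corollary 1.** *If $\epsilon=\epsilon(n)\to0$ and $\log(1/\epsilon)=o(n)$, then $\log N(P,\epsilon)=n^2\epsilon^{-2+o(1)}$ for both polytopes.*

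*Proof.* Put $K=\log_2(1/\epsilon)$ and $q=\lfloor\min(K,\sqrt{n/K})\rfloor$. Then $q\to\infty$ and $\log q=o(K)$. Let $d$ be the largest integer with $(7\sqrt q)^d\le c/\epsilon$. For large $n$ we have $1\le d\le K$, so $dq\le\sqrt{nK}=o(n)$. Moreover,
$$q^d\ge\Bigl(\frac{c}{7\sqrt q\,\epsilon}\Bigr)^{2\log q/\log(49q)}=\epsilon^{-2+o(1)}.$$
Now apply (7) and Theorem 3. ∎

Finally, conditions that each inspect few probabilities cannot characterize the model, even if they are nonlinear and unlimited in number.

**Corollary 2.** *For $n$ and $\epsilon$ as in Theorem 1, there are $M=\Omega_\kappa(n/\epsilon^2)$ and a choice table with the following properties. It satisfies all the Block–Marschak inequalities, and any $M$ of its entries are matched exactly by some RUM-with-Ties. Yet its $\ell_\infty$-distance from every System 1 model exceeds $\epsilon$.*

*Proof.* The projection of $P_n^{\rm B}$ onto $M$ entries is a $0/1$-polytope in $\mathbb R^M$. Every such polytope is described by $2^{O(M\log M)}$ inequalities [23]. For $M$ polynomial in $n$, all these projections together are therefore described by $(n2^n)^M2^{O(M\log M)}=2^{O(nM)}$ inequalities. Take $M$ to be a small enough multiple of $n/\epsilon^2$, and apply Theorem 4 with the parameters from the proof of Theorem 1. ∎
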